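# Optimal Bandwidths for Averaging Misspecified Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Zhang & Wang (2019) average kernel fits of partially linear models and leave open how to choose the bandwidths when every candidate is an approximation. This article studies that question for out-of-sample squared loss under unknown heteroscedasticity. We assume i.i.d. data, a smooth design, a fixed number of candidates that each smooth over $q$ covariates, unique limiting weights, and bandwidths in a polynomial range. If the best average combines different nonparametric components, smoothing bias enters the loss linearly, with an explicit coefficient. A positive coefficient makes the optimal bandwidth at most of order $n^{-1/(q+2)}$, instead of the classical $n^{-1/(q+4)}$. A negative one sends it to the top of the range. Choosing weights and bandwidths jointly by the jackknife gives the smallest attainable loss up to $o_p(n^{-2/(q+2)})$. In the positive case, cross-validating each candidate separately loses polynomially more. For $q=1$, under explicit nondegeneracy conditions, the rescaled optimal bandwidth has a random limit. The jackknife follows this limit and, with probability tending to one, beats every deterministic bandwidth sequence.

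**Keywords:** Bandwidth choice; Cross-validation; Model averaging; Partially linear model; Second-order optimality

## 1 Introduction

Fitting a partially linear model (PLM) by kernel smoothing requires three decisions: which covariates to use, which of them to treat nonparametrically, and how much to smooth. Zhang & Wang (2019) handle the first two by averaging the estimators of Speckman (1988). Building on Hansen (2007) and Wan et al. (2010), they prove that Mallows weights are asymptotically optimal for given bandwidths. Their Remark 1 leaves the third decision open and identifies misspecification as the obstacle. In their computations, each candidate is tuned separately by generalized cross-validation (GCV).

The usual notion of optimality cannot settle this question. If no average of the candidates is correct, the loss has a positive limit, and a wide range of bandwidths gives a loss ratio tending to one. We therefore study the *difference* between the loss and its minimum over all weights and bandwidths.

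This difference behaves unlike that of a single smoother. The approximation error of one PLM is orthogonal to every function of its nonparametric covariate, so smoothing bias enters the loss squared. An average of PLMs with different nonparametric covariates loses this orthogonality. The bias then contributes a term of order $h^2$, to be balanced against a variance of order $1/(nh^q)$. This term is caused by structure uncertainty, and it vanishes when only the linear covariates are in doubt.

For $q=1$ there is a second effect. Observations near the boundary contribute a random term of the same order as the bias and the variance. The best bandwidth is then random even in the limit, but cross-validation of the *average* still finds it. Under the conditions of Theorem 4(b), the rules compare as follows. The first three rows hold even with the infeasible best weights.

| Bandwidth rule | Loss in excess of the minimum |
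|---|---|
| Any rule of order $n^{-1/5}$ | at least of order $n^{-2/5}$ |
| Cross-validating the candidate alone | at least $n^{-1/2}$, up to logarithms |
| Any asymptotically deterministic rule | at least of order $n^{-2/3}$ |
| Joint jackknife | at most $n^{-3/4}$, up to logarithms |

The closest work on averaging is Zhu et al. (2023), who prove first-order optimality of cross-validated weights for Nadaraya–Watson estimators with different bandwidths. Li et al. (2015) combine marginal kernel regressions. Bellec (2018) and Peng (2026) give sharp in-sample oracle inequalities for a given finite list of affine estimators. With known constant variance, Peng shows that estimating $S$ weights costs $O(S/n)$. These results do not determine the bandwidths that an average needs.

For a single smoother, Härdle & Marron (1985) and Härdle et al. (1988) established the optimality of cross-validation and its slow convergence. There the loss-optimal bandwidth is asymptotically deterministic, which supports plug-in rules such as that of Ruppert et al. (1995). Theorem 4 shows that this premise can fail for an average.

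Several ideas used here have precedents. Undersmoothing is familiar in the estimation of finite-dimensional parameters (Rice, 1986), where second-order bandwidth calculations were made by Linton (1995) and Powell & Stoker (1996). Satopää & Ungar (2015) show that averaging calibrated forecasts destroys calibration, which is a related loss of orthogonality. Sollich & Krogh (1996) find that ensemble members should be under-regularized because averaging reduces variance. To our knowledge, the change of exponent for prediction with a fixed number of candidates, the random limit, and the resulting advantage of cross-validation are new.

Section 2 gives the method and the results, and Section 3 verifies the conditions in an example. Section 4 concludes. Proofs are in the Appendices.

## 2 Model Averaging Estimation

### 2.1 Model and estimators

Let $(Y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(Y,W)$, where
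$$Y=\mu(W)+\epsilon,\qquad E(\epsilon\mid W)=0 .$$
The conditional variance of $\epsilon$ is unknown and may depend on $W$.

There are $S$ candidates, with $S$ fixed. Candidate $s$ is linear in a subvector $X_s$ of $W$ and nonparametric in a subvector $Z_s\in[0,1]^q$. A covariate may be linear in one candidate and nonparametric in another. We write $Z_s=Z_u$ when two candidates smooth over the same covariates.

Let $K(z)=\prod_{j=1}^qk(z_j)$ and $K_h(z)=h^{-q}K(z/h)$. Put $T_s=(Y,X_s^{\mathrm T})^{\mathrm T}$ and
$$\hat\tau_s(z)=\frac{\sum_jK_{h_s}(Z_{sj}-z)T_{sj}}{\sum_jK_{h_s}(Z_{sj}-z)} .$$
Speckman's estimator $\hat\gamma_s=(1,-\hat\beta_s^{\mathrm T})^{\mathrm T}$ minimizes $\sum_i[\gamma^{\mathrm T}\{T_{si}-\hat\tau_s(Z_{si})\}]^2$ over vectors $\gamma$ with first entry one. The fitted curve is $\hat g_s=\hat\gamma_s^{\mathrm T}\hat\tau_s$.

For $\mathbf w$ in the unit simplex $\mathcal W$ and $\mathbf h=(h_1,\dots,h_S)$, the loss is
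$$L_n(\mathbf w,\mathbf h)=E_0\Big[\sum_sw_s\{X_{s0}^{\mathrm T}\hat\beta_s+\hat g_s(Z_{s0})\}-\mu(W_0)\Big]^2,$$
where $E_0$ integrates over a new observation. Zhang & Wang use in-sample loss on a fixed design. That loss rewards a small bandwidth for reproducing omitted signal at the sample points, which does not help prediction.

Define
$$b=n^{-1/(q+2)},\qquad \mathcal H=[h_-,h_+]=[\,b^{1+1/(2q)},\ b^{1/2}\,].$$
This range contains both $b$ and $n^{-1/(q+4)}$. For $q=1$ it is $[n^{-1/2},n^{-1/6}]$.

The regret of a possibly random $\mathbf h\in\mathcal H^S$ is
$$\mathrm{Reg}_n(\mathbf h)=\min_{\mathbf w\in\mathcal W}L_n(\mathbf w,\mathbf h)-\min_{\mathcal W\times\mathcal H^S}L_n .$$
A lower bound on the regret applies however the weights are chosen. We call $\mathbf h$ *efficient* if $\mathrm{Reg}_n(\mathbf h)=o_p(b^2)$. The infeasible loss-minimizing vector $\mathbf h^\circ$ has regret zero.

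### 2.2 Joint choice criterion and second-order optimality

Let $\hat\tau_s^{(-i)}$ be computed without observation $i$. Following Hansen & Racine (2012), set
$$\mathrm{CV}_n(\mathbf w,\mathbf h)=\frac1n\sum_i\Big[\sum_sw_s\hat\gamma_s^{\mathrm T}\{T_{si}-\hat\tau_s^{(-i)}(Z_{si})\}\Big]^2. \tag{1}$$
The coefficients $\hat\gamma_s$ are not recomputed after deletion, and no covariance estimate is needed. Let $(\hat{\mathbf w},\hat{\mathbf h})$ minimize (1) over $\mathcal W\times\mathcal H^S$.

Write $\tilde T_s=T_s-E(T_s\mid Z_s)$ and $\tilde X_s=X_s-E(X_s\mid Z_s)$.

**Condition (C.1)** *$W$ and $E(Y^4\mid W)$ are bounded, and $E\epsilon^2>0$.*

**Condition (C.2)** *$k$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.*

**Condition (C.3)** *For all $s$ and $u$, the distinct coordinates of $(Z_s,Z_u)$ have a bounded joint density. The density $f_s$ of $Z_s$ is positive on $[0,1]^q$. The functions $f_s$, $E(T_s\mid Z_s=\cdot)$ and $E(\tilde T_u\mid Z_s=\cdot)$ are twice continuously differentiable there.*

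**Condition (C.4)** *Each $\Phi_s=E(\tilde X_s\tilde X_s^{\mathrm T})$ is nonsingular.*

Condition (C.2) covers the quartic and Epanechnikov kernels. Condition (C.3) holds if $W$ has a positive $C^2$ density on a unit cube and $\mu$ is $C^2$. Under these conditions all estimators and minimizers above exist with probability tending to one. We write $\tilde O_p(a_n)$ for $O_p\{a_n(\log n)^c\}$ with some fixed $c$.

**Theorem 1** *Under Conditions (C.1)–(C.4),*
$$L_n(\hat{\mathbf w},\hat{\mathbf h})=\min_{\mathcal W\times\mathcal H^S}L_n+\tilde O_p(b^{9/4}).$$
*In particular, $\hat{\mathbf h}$ is efficient.*

The leading constant is one, and the benchmark is the realized loss of the full-sample fits.

### 2.3 The order of the optimal bandwidths

Let $m_s=X_s^{\mathrm T}\beta_s+g_s(Z_s)$ be the $L^2$ projection of $\mu$ on the $s$th model, and let $e_s=Y-m_s$.

**Condition (C.5)** *$E(\mu-\sum_sw_sm_s)^2$ has a unique minimizer $\mathbf w^*$ in $\mathcal W$.*

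Call $s$ *active* if $w_s^*>0$. Put
$$r=\mu-\sum_sw_s^*m_s,\qquad r_s(z)=E(r\mid Z_s=z).$$
With $\mathcal K(v)=\int_{-1}^vk$, define
$$\kappa_1=\int_0^1\frac{\int_v^1xk(x)\,dx}{\mathcal K(v)}\,dv,\qquad \kappa_2=\int x^2k(x)\,dx,\qquad \omega(x)=\int_0^\infty\frac{k(x-v)}{\mathcal K(v)}\,dv-1 .$$
The function $\omega$ is Lipschitz on $[0,\infty)$ and vanishes for $x\ge2$. For every kernel, $\omega(0)=\log2-1\neq0$.

Integrals in $z$ below are over $[0,1]^q$, and $\nu$ is the outward normal of this cube. Define
$$A_s=\kappa_1\int_{\partial[0,1]^q}r_sf_s\,\nu^{\mathrm T}\nabla g_s-\kappa_2\int r_s\big(\tfrac12f_s\Delta g_s+\nabla f_s^{\mathrm T}\nabla g_s\big)\,dz,$$
$$B_{su}=\int E(e_se_u\mid Z_s=z)\,dz\qquad(Z_s=Z_u),$$
$$C_s=2\Big\{2K(0)-\int K^2\Big\}E(r\tilde X_s)^{\mathrm T}\Phi_s^{-1}\int E(\tilde X_se_s\mid Z_s=z)\,dz .$$
For $q=1$ the boundary integral is $[r_sf_sg_s']_0^1$. The constant $A_s$ comes from smoothing bias, $B_{su}$ from variance, and $C_s$ from the bias of $\hat\beta_s$. If $Z_s$ is uniform then $C_s=0$, because $E(\tilde X_se_s)=0$.

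For $q\ge2$ let $\Gamma_s=0$. For $q=1$ let
$$\Gamma_s(h)=\frac1n\sum_ie_{si}\Big\{r_s(0)\,\omega\Big(\frac{Z_{si}}h\Big)+r_s(1)\,\omega\Big(\frac{1-Z_{si}}h\Big)\Big\}.$$
Finally, put
$$Q(\mathbf h)=\sum_{s,u:\,Z_s=Z_u}w_s^*w_u^*B_{su}\int K_{h_s}K_{h_u}+\sum_s\frac{w_s^*C_s}{h_s^q},$$
$$\Psi_n(\mathbf h)=2\sum_sw_s^*\{A_sh_s^2-\Gamma_s(h_s)\}+\frac{Q(\mathbf h)}n .$$

**Theorem 2** *Under Conditions (C.1)–(C.5), uniformly over $\mathbf h,\mathbf h'\in\mathcal H^S$ and $\mathbf w\in\mathcal W$ with $\|\mathbf w-\mathbf w^*\|\le b^{3/4}$,*
$$L_n(\mathbf w,\mathbf h)-L_n(\mathbf w,\mathbf h')=\Psi_n(\mathbf h)-\Psi_n(\mathbf h')+o(1)\sum_{s:\,h_s\ne h_s'}(h_s^2+h_s'^2)+\tilde O_p(b^{9/4}). \tag{2}$$

If all active candidates smooth over the same covariates, then $r_s=0$ for each of them, so $A_s=0$ and $\Gamma_s=0$. This includes the case of a single model.

**Theorem 3** *Assume Conditions (C.1)–(C.5). Let $s$ be active and let $\mathbf h\in\mathcal H^S$ be random. All limits are in probability.*

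*(a) Suppose $A_s>0$. If $\mathbf h$ is efficient, then $h_s=O_p(b)$. If $h_s/b\to\infty$, then*
$$\mathrm{Reg}_n(\mathbf h)\ge\{2w_s^*A_s+o_p(1)\}h_s^2 .$$

*(b) Suppose $A_s<0$. If $\mathbf h$ is efficient, then $h_s/h_+\to1$. If $h_s/h_+\to0$, then*
$$\mathrm{Reg}_n(\mathbf h)\ge\{2w_s^*|A_s|+o_p(1)\}h_+^2 .$$

*(c) Suppose $C_u\ge0$ for every active $u$, and $\mathbf h$ is efficient. Then $b/h_s=O_p(1)$. If in addition all active candidates smooth over the same covariates, then $h_s/b\to\infty$.*

Thus the classical order $n^{-1/(q+4)}$ is inefficient for any active candidate with $A_s\ne0$. The next result concerns tuning a candidate before averaging.

**Corollary 1** *Assume Conditions (C.1)–(C.5), and let $s$ be active with $A_s>0$. Let $\mathbf h\in\mathcal H^S$, where $h_s$ minimizes over $\mathcal H$ the criterion (1) for candidate $s$ alone. Then, for some $c$, with probability tending to one,*
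$$\mathrm{Reg}_n(\mathbf h)\ge b^{2-1/(2q)}(\log n)^{-c}.$$
*The same holds for GCV if $B_{ss}=Ee_s^2$, as is the case when $Z_s$ is uniform.*

### 2.4 The limit of the optimal bandwidth

Let $v_s(z)=E(e_s^2\mid Z_s=z)$ and $D_s=w_s^*B_{ss}\int K^2+C_s$.

**Condition (C.6)** *Candidate $s$ is the only active candidate that smooths over $Z_s$. Moreover $A_s>0$, $D_s>0$, and $v_s$ is continuous.*

Set $\varsigma_s^2=\sum_{z\in\{0,1\}}r_s(z)^2f_s(z)v_s(z)$ if $q=1$, and $\varsigma_s=0$ if $q\ge2$. With a standard Brownian motion $\mathbb B$, define for $t>0$
$$G(t)=\varsigma_s\int_0^\infty\omega(x/t)\,d\mathbb B(x),\qquad \Lambda(t)=2A_st^2+D_st^{-q}-2G(t).$$

**Theorem 4** *Assume Conditions (C.1)–(C.6).*

*(a) Almost surely, $\Lambda$ has a unique minimizer $t^*$. Every efficient $\mathbf h$, including $\hat{\mathbf h}$, satisfies*
$$h_s/b\xrightarrow{d}t^*,\qquad h_s/h_s^\circ\xrightarrow{p}1 .$$
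*If $\varsigma_s=0$, then $t^*=\{qD_s/(4A_s)\}^{1/(q+2)}$.*

*(b) Suppose $q=1$ and $\varsigma_s>0$. Then the law of $t^*$ has no atoms. Let $\bar{\mathbf h}\in\mathcal H^S$ satisfy $\bar h_s/a_n\to1$ in probability for some deterministic $a_n$. For every $c_n\downarrow0$,*
$$\Pr\{\mathrm{Reg}_n(\bar{\mathbf h})>c_nn^{-2/3}\}\to1 .$$
*Consequently,*
$$\Pr\Big\{L_n(\hat{\mathbf w},\hat{\mathbf h})<\min_{\mathbf w\in\mathcal W}L_n(\mathbf w,\bar{\mathbf h})\Big\}\to1 .$$

The sequence $a_n$ may depend on the unknown distribution. Part (b) therefore covers every consistent plug-in estimate of every deterministic target in $\mathcal H$.

**Corollary 2** *Under Conditions (C.1)–(C.6), let $\hat g_s$ use the bandwidth $\hat h_s$. For every $z\in(0,1)^q$,*
$$(n\hat h_s^q)^{1/2}\{\hat g_s(z)-g_s(z)\}\xrightarrow{d}N\Big(0,\ \frac{v_s(z)}{f_s(z)}\int K^2\Big).$$

The limit is centered. In this setting the bandwidth chosen for prediction already supplies the undersmoothing needed for inference on the projection curve $g_s$.

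## 3 An example

Let $W$ have $d\ge2$ independent coordinates $W^{(j)}$, each uniform on $[0,1]$, and let $\mu=\sum_j\phi_j(W^{(j)})$. Suppose that each $\phi_j$ is $C^2$, nonconstant, symmetric about $1/2$, of mean zero, and convex or concave. Let the errors satisfy (C.1) and have a continuous conditional variance.

Candidate $s$ is nonparametric in $W^{(s)}$ and linear in the other covariates. This is the one-at-a-time specification of Zhang & Wang's Section 4.2.

By symmetry $m_s=\phi_s(W^{(s)})$, so $\mathbf w^*$ minimizes $\sum_s(1-w_s)^2\int\phi_s^2$. The minimizer is unique and is not a vertex. Also $r_s=(1-w_s^*)\phi_s$, and integration by parts gives
$$A_s=(1-w_s^*)\Big\{\frac{\kappa_2}2\int\phi_s'^2+\Big(\kappa_1-\frac{\kappa_2}2\Big)[\phi_s\phi_s']_0^1\Big\}.$$
We have $\kappa_1\ge\kappa_2/2$ because $\mathcal K\le1$. The shape assumptions give $[\phi_s\phi_s']_0^1\ge0$ and $\phi_s(0)\ne0$. Hence $A_s>0$, $C_s=0$, $D_s>0$ and $\varsigma_s>0$ for every active $s$. All four rows of the table apply, as does the statement about GCV.

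**Remark 1.** Negative coefficients also occur. Take $d=2$ and $\phi_1(z)=\psi(z)+\beta z$, where $\psi$ is $C^2$, orthogonal to linear functions, and $\psi(0)\ne\psi(1)$. Then $\mathbf w^*$ and $r$ do not depend on $\beta$, while $A_1$ is a nonconstant affine function of $\beta$.

**Remark 2.** No rule that sees only a candidate's own variables is efficient in general. Take three independent uniform covariates and the candidates $(X_s,Z_s)=(W^{(3)},W^{(s)})$, $s=1,2$.

If $Y=\phi_1(W^{(1)})+\phi_2(W^{(2)})+\epsilon$, with $\phi_j$ as at the start of this section and independent standard normal $\epsilon$, efficiency requires $h_1=O_p(b)$. If $W^{(2)}$ is replaced in this equation by an unobserved independent copy, then $\mathbf w^*=(1,0)$, and Theorem 3(c) requires $h_1/b\to\infty$. The law of $(Y,X_1,Z_1)$ is the same in both cases.

## 4 Concluding remarks

Under structure uncertainty, the best bandwidth for a candidate depends on the other members of the average, even in its order of magnitude. The joint criterion (1) accounts for this without estimating any of the constants above.

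The results assume a fixed number of candidates and a common dimension $q$. Growing model lists and mixed dimensions remain to be treated. The remainder in Theorem 1 is not claimed to be the smallest possible, and it is too large to give ratio optimality when a candidate is exactly correct.

## Appendices

### A.1 Preliminaries

Throughout, $c$ is a positive constant that may change, and stochastic orders are uniform over bandwidths in $\mathcal H$. Put $\alpha=b^{3/4}$. Then
$$(nh_-^q)^{-1}=\alpha^2,\qquad h_+^{3/2}=\alpha,\qquad n^{-1/2}\le\alpha^2,\qquad h_-\le h_+^2=b\le\alpha. \tag{A.1}$$
Write $O_i=(Y_i,W_i)$ and $\Upsilon_i=1+|Y_i|$. Let $P_n$ and $P$ denote the sample and population means. Define
$$\chi_h(z)=h^{-q}1\{\|z\|_\infty\le h\},\qquad \eta_h(z)=h^2+h\,1\{z\text{ is within }h\text{ of }\partial[0,1]^q\}.$$
On the cube, $\|\eta_h\|_1\le ch^2$ and $\|\eta_h\|_2\le ch^{3/2}\le c\alpha$.

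Let $\partial=h\,d/dh$ and $\partial'=h'\,d/dh'$. Write $F\preceq H$ if $F$, $\partial F$, $\partial'F$ and $\partial\partial'F$ are bounded in absolute value by $cH$ for almost all $(h,h')$. This relation is preserved under products, and $K_h\preceq\chi_h$. Every function to which we apply it is a sum or integral of products of a Lipschitz function of $h$ and one of $h'$.

**Lemma 1** *Suppose $F(O_1,\dots,O_m;h,h')$ has mean zero in each argument separately, and $F\preceq H$. Its average over distinct $m$-tuples is $\tilde O_p(n^{-m/2}\sup_{h,h'}\|H\|_2)$.*

*Proof.* On an interval of length at least one, $\sup|\psi|\le\int(|\psi|+|\psi'|)$. Apply this in $\log h$ and in $\log h'$. The derivatives of $F$ also have mean zero in each argument. Summands with different index sets are orthogonal, so each of the four averages has $L^2$ norm at most $cn^{-m/2}\|H\|_2$. The region of integration has area $O(\log^2n)$. ∎

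Fix a coordinate $U$ of $T_s$, and write $Z=Z_s$, $f=f_s$ and $\tau(z)=E(U\mid Z=z)$. Define
$$f_h(z)=EK_h(Z-z),\qquad \tau_h(z)=\frac{E\{K_h(Z-z)U\}}{f_h(z)},\qquad I_h(z)=\int K_h(z'-z)\,dz' .$$
Both $K_h$ and $\partial K_h$ are even. Taylor's formula therefore gives, for $\psi\in C^2$,
$$\int K_h(z'-z)\{\psi(z')-\psi(z)\}\,dz'\preceq\eta_h(z). \tag{A.2}$$
Apply this to $f$ and $\tau f$, and use $I_h\ge2^{-q}$. We obtain
$$1/f_h\preceq1,\qquad f/f_h-1/I_h\preceq\eta_h,\qquad \tau_h-\tau\preceq\eta_h. \tag{A.3}$$

We also need the leading term of the bias. At distance more than $h$ from the boundary, uniformly,
$$\tau_h-\tau=\kappa_2h^2\big(\tfrac12\Delta\tau+\nabla f^{\mathrm T}\nabla\tau/f\big)+o(h^2).$$
At distance $vh\le h$ from one face and more than $h$ from the others,
$$\tau_h-\tau=-h\,\nu^{\mathrm T}\nabla\tau\ \frac{\int_v^1xk(x)\,dx}{\mathcal K(v)}+O(h^2).$$
The remaining set has volume $O(h^2)$, and the bias there is $O(h)$. Hence, for continuous $\psi$,
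$$-h^{-2}\int\psi f(\tau_h-\tau)\to\kappa_1\int_{\partial[0,1]^q}\psi f\,\nu^{\mathrm T}\nabla\tau-\kappa_2\int\psi\big(\tfrac12f\Delta\tau+\nabla f^{\mathrm T}\nabla\tau\big). \tag{A.4}$$

### A.2 Products of smoothing residuals

Take two triples $(U,Z,h)$ and $(U',Z',h')$ as above, from the same or different candidates. Primes refer to the second triple. Put
$$e=U-\tau(Z),\qquad e_h=U-\tau_h(Z),\qquad \rho(z)=E(e'\mid Z=z),\qquad \rho'(z)=E(e\mid Z'=z).$$
If $Z=Z'$, then $\rho=\rho'=0$, and we set $V=\int E(ee'\mid Z=z)\,dz$. Define $\Gamma(h)$ like $\Gamma_s(h)$, with $(e,\rho)$ in place of $(e_s,r_s)$.

Let $M=E(e_he'_{h'})$. Consider the product $\{U-\hat\tau(Z)\}\{U'-\hat\tau'(Z')\}$. Let $M^L$ be its expectation over a new observation, $M^I$ its sample mean, and $M^{CV}$ its sample mean with leave-one-out smoothers.

**Lemma 2** *Under Conditions (C.1)–(C.3),*
$$M^L=M-P_n\{\rho(Z)e+\rho'(Z')e'\}-\Gamma(h)-\Gamma'(h')+1\{Z=Z'\}\frac Vn\int K_hK_{h'}+\tilde O_p(\alpha^3), \tag{A.5}$$
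$$M^{CV}=M^L+(P_n-P)(ee')+\tilde O_p(\alpha^3). \tag{A.6}$$
*If $Z=Z'$ and $h=h'$, then also*
$$M^I=M^{CV}-\frac{2K(0)V}{nh^q}+\tilde O_p(\alpha^3). \tag{A.7}$$

*Proof.* Define
$$a_j(z)=\frac{K_h(Z_j-z)}{f_h(z)}\{U_j-\tau_h(z)\},\qquad d_j(z)=\frac{K_h(Z_j-z)}{f_h(z)}-1 .$$
Both have mean zero for every $z$. With bars denoting averages over $j$,
$$\hat\tau-\tau_h=\bar a/(1+\bar d).$$

We treat two schemes together. For $M^L$, bars average over all $j$ and $\langle\cdot\rangle$ means $E_0$. For $M^{CV}$, the evaluation point is $O_i$, bars average over $j\ne i$, and $\langle\cdot\rangle$ averages over $i$.

The variables $d_j(z)$ and their variances are bounded by $ch^{-q}$. They are Lipschitz in $(z,h)$ with a constant polynomial in $n$. Bernstein's inequality on a polynomial grid gives $\delta=\tilde O_p(\alpha)$, where $\delta$ is the supremum of $|\bar d|$ and $|\bar d'|$. Deleting an observation changes these averages by $O(\alpha^2)$, so the bound holds in both schemes.

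When $\delta\le1/2$, the product of residuals equals
$$e_he'_{h'}-e'_{h'}\bar a-e_h\bar a'+e'_{h'}\bar a\bar d+e_h\bar a'\bar d'+\bar a\bar a'+R, \tag{A.8}$$
where
$$|R|\le c\{\delta^2|e'_{h'}\bar a|+\delta^2|e_h\bar a'|+\delta|\bar a\bar a'|\}.$$
We apply the decomposition of Hoeffding (1948) to each term. In the first scheme the components involving the evaluation point are absent, so it suffices to bound the components in the second.

*Step 1: quadratic terms.* Each has the form $\langle\xi\bar x\bar y\rangle$, where $\xi$ depends on the evaluation point and $x_j,y_j$ are centered given that point. Put $N=h_-^{-q}=n\alpha^2$.

For unequal smoothing indices, the kernel $\xi(O_0)x_1(O_0)y_2(O_0)$ has envelope
$$\Upsilon_0\Upsilon_1\Upsilon_2\{1+\chi_h(Z_0-Z_1)\}\{1+\chi_{h'}(Z_0'-Z_2')\},$$
where the two braces may refer to the same triple. Its $L^2$ norm is at most $cN$.

Integrate the product of the braces over $O_0$. The result is bounded by $cN$ and has bounded mean, so its $L^2$ norm is at most $cN^{1/2}$. By (C.1), the same bound holds for the integrated envelope.

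The kernel is centered in $O_1$ and $O_2$, so its only components involve $(O_1,O_2)$ or $(O_0,O_1,O_2)$. By Lemma 1 they contribute
$$\tilde O_p(n^{-1}N^{1/2}+n^{-3/2}N)=\tilde O_p(\alpha^3).$$

For equal smoothing indices, the kernel $\xi x_1y_1$ carries a factor $1/n$ or $1/(n-1)$. Its envelope has $L^2$ norm at most $cN^{3/2}$. The conditional means of the envelope given $O_0$ or $O_1$ have norm at most $cN$. This part therefore equals
$$n^{-1}E(\xi x_1y_1)+\tilde O_p(n^{-3/2}N+n^{-2}N^{3/2})=n^{-1}E(\xi x_1y_1)+\tilde O_p(\alpha^3).$$

It remains to evaluate the means. First,
$$E\{a_1(z)d_1(z)\}=f_h(z)^{-2}E[K_h(Z-z)^2\{\tau(Z)-\tau_h(z)\}]=O(h^{1-q}).$$
Next, if $Z\ne Z'$, they share at most $q-1$ coordinates. Their bounded joint density gives $E\{a_1(Z_0)a_1'(Z_0')\}=O(h_-^{1-q})$. If $Z=Z'$ and $h\le h'$, this mean equals
$$\iint (K_hK_{h'})(z-z_1)\,\frac{f(z)f(z_1)}{f_h(z)f_{h'}(z)}\,\{E(ee'\mid Z=z_1)+O(hh')\}\,dz\,dz_1 .$$
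The fraction is bounded. It is $1+O(h')$ unless $z_1$ is within $2h'$ of the boundary. Since $\int K_hK_{h'}\le ch'^{-q}$, the mean is $V\int K_hK_{h'}+O(h_-^{1-q})$.

By (A.1), $h_-^{1-q}/n\le\alpha^3$. The quadratic terms thus give the variance term of (A.5), with error $\tilde O_p(\alpha^3)$. Taking identical triples also shows that $\langle\bar a^2\rangle=\tilde O_p(\alpha^2)$. The Cauchy–Schwarz inequality now yields $\langle|R|\rangle=\tilde O_p(\alpha^3)$.

*Step 2: linear terms.* The kernel $e'_{h'}(O_0)a_1(Z_0)$ is centered in $O_1$, and its envelope has norm at most $cN^{1/2}$. In both schemes,
$$\langle e'_{h'}\bar a\rangle=P_n\varphi+\tilde O_p(\alpha^3),\qquad \varphi(O_1)=\int E(e'_{h'}\mid Z=z)\,a_1(z)f(z)\,dz .$$
Replace $e'_{h'}$ by $e'$ in $\varphi$. The error has envelope
$$\Upsilon_1\int\chi_h(Z_1-z)E\{\eta_{h'}(Z')\mid Z=z\}\,dz,$$
whose norm is at most $c\alpha$ by the inequalities of Young and Jensen.

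Next replace $f/f_h$ by $1/I_h$ and $\tau_h$ by $\tau$. By (A.3), the error has envelope $\Upsilon_1\eta_{2h}(Z_1)$. We are left with
$$\int\frac{K_h(Z_1-z)}{I_h(z)}\{U_1\rho(z)-(\rho\tau)(z)\}\,dz .$$
Evaluating $\rho$ and $\rho\tau$ at $Z_1$ causes an error with the same envelope. This follows from (A.2) when $Z_1$ is more than $2h$ from the boundary, and from Lipschitz continuity otherwise. The result is
$$e(O_1)\rho(Z_1)\{1+\Omega_h(Z_1)\},\qquad \Omega_h(z_1)=\int\frac{K_h(z_1-z)}{I_h(z)}\,dz-1 .$$

The indicator of the boundary layer of width $2h$ is an envelope for $\Omega_h$. If $q\ge2$, Lemma 1 bounds its contribution by $\tilde O_p(n^{-1/2}h_+^{1/2})=\tilde O_p(\alpha^3)$.

If $q=1$, then $\Omega_h(z)=\omega(z/h)+\omega\{(1-z)/h\}$ for large $n$. In these two terms replace $\rho(Z_1)$ by $\rho(0)$ and $\rho(1)$, again with envelope $\Upsilon_1\eta_{2h}$. This produces $\Gamma(h)$.

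Both $\varphi$ and its final approximation are centered, and their difference has an envelope of norm $O(\alpha)$. Lemma 1 gives
$$\langle e'_{h'}\bar a\rangle=P_n\{\rho(Z)e\}+\Gamma(h)+\tilde O_p(\alpha^3).$$
The other linear term is symmetric.

*Step 3: the leading term.* In the first scheme, $\langle e_he'_{h'}\rangle=M$. In the second it is $M+(P_n-P)(ee')+\tilde O_p(\alpha^3)$, by Lemma 1 and
$$e_he'_{h'}-ee'\preceq\Upsilon\{\eta_h(Z)+\eta_{h'}(Z')\}.$$
This proves (A.5) and (A.6).

*Step 4: in-sample residuals.* The $i$th residual is $1-\ell_i$ times the leave-one-out residual, where
$$\ell_i=\frac{K_h(0)}{\sum_jK_h(Z_j-Z_i)}=\frac{K(0)}{nh^qf_h(Z_i)}\{1+\tilde O_p(\alpha)\}=O_p(\alpha^2) \tag{A.9}$$
uniformly in $i$. By Step 1 and $P_n\eta_{h_+}^2=O_p(\alpha^2)$, the leave-one-out residuals differ from $e$ by $\tilde O_p(\alpha)$ in empirical $L^2$ norm. Also
$$P_n\{ee'/f_h(Z)\}=V+O(h)+\tilde O_p(n^{-1/2}).$$
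Expanding $(1-\ell_i)^2$ and using $h/(nh^q)\le\alpha^3$ gives (A.7). ∎

### A.3 Proof of Theorem 1

Apply Lemma 2 to all coordinates of $T_s$ and $T_u$, obtaining matrices $\mathbf M_{su}$, $\mathbf M^L_{su}$, $\mathbf M^{CV}_{su}$ and $\mathbf M^I_{ss}$. Let $\gamma_s=(1,-\beta_s^{\mathrm T})^{\mathrm T}$, so that $e_s=\gamma_s^{\mathrm T}\tilde T_s$. Let $\gamma_{s,h}=(1,-\beta_{s,h}^{\mathrm T})^{\mathrm T}$ minimize $\gamma^{\mathrm T}\mathbf M_{ss}\gamma$ at bandwidth $h$.

By (A.3) and (C.4),
$$\mathbf M_{su}=E(\tilde T_s\tilde T_u^{\mathrm T})+O(b),\qquad \mathbf M_{ss}=E(\tilde T_s\tilde T_s^{\mathrm T})+O(h_s^3),\qquad \gamma_{s,h}=\gamma_s+O(h^3).$$
The normal equations give
$$[\mathbf M^I_{ss}]_{XX}(\hat\beta_s-\beta_{s,h_s})=[(\mathbf M^I_{ss}-\mathbf M_{ss})\gamma_{s,h_s}]_X .$$
Lemma 2 then yields
$$\hat\beta_s-\beta_{s,h_s}=\zeta_s+\frac{\int K^2-2K(0)}{nh_s^q}\,\Phi_s^{-1}\int E(\tilde X_se_s\mid Z_s=z)\,dz+\tilde O_p(\alpha^3), \tag{A.10}$$
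where $\zeta_s=\Phi_s^{-1}P_n(\tilde X_se_s)$ does not depend on the bandwidth. In particular, $\hat\gamma_s-\gamma_s=\tilde O_p(\alpha^2)$.

For $\bullet\in\{L,CV\}$, put $N^\bullet_{su}=\hat\gamma_s^{\mathrm T}\mathbf M^\bullet_{su}\hat\gamma_u$, and put $N_{su}=E(e_se_u)$. Then
$$E\epsilon^2+L_n=\mathbf w^{\mathrm T}\mathbf N^L\mathbf w,\qquad \mathrm{CV}_n=\mathbf w^{\mathrm T}\mathbf N^{CV}\mathbf w,\qquad \mathbf N^\bullet=\mathbf N+O_p(b).$$

Let $\mathcal W^*$ be the set of minimizers of $\mathbf w^{\mathrm T}\mathbf N\mathbf w$ on $\mathcal W$. For any $\mathbf w_0\in\mathcal W^*$, it equals $\{\mathbf w\in\mathcal W:\mathbf N^{1/2}(\mathbf w-\mathbf w_0)=0\}$. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. With the first-order condition at $\mathbf w_0$, this gives
$$\mathbf w^{\mathrm T}\mathbf N\mathbf w-\mathbf w_0^{\mathrm T}\mathbf N\mathbf w_0\ge\|\mathbf N^{1/2}(\mathbf w-\mathbf w_0)\|^2\ge c\,\mathrm{dist}(\mathbf w,\mathcal W^*)^2 .$$
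If $\mathbf w$ minimizes $\mathbf w^{\mathrm T}\mathbf N^\bullet\mathbf w$ and $\mathbf w_0$ is its nearest point in $\mathcal W^*$, the left side is at most $2\|\mathbf N^\bullet-\mathbf N\|\,\|\mathbf w-\mathbf w_0\|$. Thus, uniformly in $\mathbf h$, the minimizing weights of either criterion satisfy
$$\mathrm{dist}(\mathbf w,\mathcal W^*)=O_p(b). \tag{A.11}$$

By (A.6), uniformly on $\mathcal W\times\mathcal H^S$,
$$\mathrm{CV}_n-L_n=E\epsilon^2+(P_n-P)\Big(\sum_sw_se_s\Big)^2+\tilde O_p(\alpha^3).$$
The middle term is constant on $\mathcal W^*$ and has Lipschitz constant $O_p(n^{-1/2})$ in $\mathbf w$. By (A.11), its values at the two global minimizers differ by $O_p(n^{-1/2}b)=O_p(\alpha^3)$. Comparing the criteria at these two points proves the theorem, since $\alpha^3=b^{9/4}$. ∎

### A.4 Proof of Theorem 2

Let $\tau_{s,h}$ be the vector version of $\tau_h$. Define
$$m_{s,h}=X_s^{\mathrm T}\beta_{s,h}+\gamma_{s,h}^{\mathrm T}\tau_{s,h}(Z_s),\qquad m_{s,0}=m_s,\qquad \mathcal R(\mathbf w,\mathbf h)=E\Big(Y-\sum_sw_sm_{s,h_s}\Big)^2 .$$
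The differences $\hat\gamma_s-\gamma_{s,h_s}$ and $\mathbf M^\bullet_{su}-\mathbf M_{su}$ are $\tilde O_p(\alpha^2)$. Expand $\mathbf w^{\mathrm T}\mathbf N^\bullet\mathbf w$ to first order in them. When $\|\mathbf w-\mathbf w^*\|\le\alpha$, their coefficients are within $O(\alpha)$ of their limits. Hence
$$\mathbf w^{\mathrm T}\mathbf N^\bullet\mathbf w=\mathcal R-2\sum_sw_s^*E(r\tilde X_s)^{\mathrm T}(\hat\beta_s-\beta_{s,h_s})+\sum_{s,u}w_s^*w_u^*\gamma_s^{\mathrm T}(\mathbf M^\bullet_{su}-\mathbf M_{su})\gamma_u+\tilde O_p(\alpha^3).$$
Insert (A.5), (A.6) and (A.10), and use $\sum_uw_u^*E(e_u\mid Z_s)=r_s(Z_s)$. We get
$$\mathbf w^{\mathrm T}\mathbf N^\bullet\mathbf w=\mathcal R(\mathbf w,\mathbf h)+\zeta^\bullet+\frac{Q(\mathbf h)}n-2\sum_sw_s^*\Gamma_s(h_s)+\tilde O_p(\alpha^3), \tag{A.12}$$
where $\zeta^\bullet$ depends on neither $\mathbf w$ nor $\mathbf h$.

Since $X_s$ is bounded,
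$$m_{s,h}-m_s=\gamma_s^{\mathrm T}\{\tau_{s,h}(Z_s)-E(T_s\mid Z_s)\}+O(h^3).$$
This function has supremum $O(h)$, $L^1$ norm $O(h^2)$ and squared $L^2$ norm $O(h^3)$. In particular $\mu-\sum_uw_um_{u,h_u}=r+o(1)$ uniformly, also when some $h_u$ are zero.

Changing the $s$th bandwidth from $0$ to $h$, with the others fixed, therefore changes $\mathcal R$ by
$$-2w_s^*E\{r(m_{s,h}-m_s)\}+o(h^2)=2w_s^*A_sh^2+o(h^2).$$
The equality is (A.4) with $\psi=r_s$. Pass from $\mathbf h'$ to $\mathbf h$ one coordinate at a time and use (A.12). This gives (2). ∎

### A.5 Proof of Theorem 3

By (A.11), with probability tending to one the loss-minimizing weights for every $\mathbf h$ lie within $\alpha$ of $\mathbf w^*$. Using these weights in (2) gives, uniformly,
$$\mathrm{Reg}_n(\mathbf h)\ge\Psi_n(\mathbf h)-\Psi_n(\mathbf h')-o(1)\sum_{u:\,h_u\ne h_u'}(h_u^2+h_u'^2)-o_p(b^2). \tag{A.13}$$

For $q=1$, the argument of Lemma 1 on a unit interval of $\log h$ gives
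$$E\sup_{h\in\mathcal H:\ j\le\log(h/b)\le j+1}|\Gamma_s(h)|\le cb^2\exp(j/2).$$
Divide by $1+\exp(j)$ and sum over the integers $j$. It follows that
$$|\Gamma_s(h)|\le O_p(1)\,(b^2+bh)\quad\text{uniformly on }\mathcal H. \tag{A.14}$$
This is trivial for $q\ge2$.

(a) On the event $h_s\ge b$, replace $h_s$ by $b$ to obtain $\mathbf h'$. Since $\int K_hK_{h'}\le ch^{-q}$, the change in $Q/n$ is $O(b^2)$. By (A.13) and (A.14),
$$\mathrm{Reg}_n(\mathbf h)\ge\{2w_s^*A_s-o(1)\}h_s^2-O_p(1)\,bh_s$$
on this event. Both claims follow.

(b) Replace $h_s$ by $h_+$. The terms $Q/n$ and $\Gamma_s$ are $O_p(b^{3/2})=o_p(h_+^2)$. Thus
$$\mathrm{Reg}_n(\mathbf h)\ge2w_s^*|A_s|(h_+^2-h_s^2)-o_p(h_+^2),$$
which gives both claims.

(c) Within a group of candidates that smooth over the same $Z$,
$$B_{su}=\int E(\epsilon^2\mid Z=z)\,dz+\int E\{(\mu-m_s)(\mu-m_u)\mid Z=z\}\,dz .$$
The first term is a positive constant. The second forms a positive semidefinite matrix, as does $\int K_{h_s}K_{h_u}$, and hence so does their entrywise product. Because $K\ge0$ and the active $C_u$ are nonnegative, $Q(\mathbf h)\ge ch_s^{-q}$.

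Fix $\lambda\ge1$. Put $h_u'=\max(h_u,\lambda b)$ for active $u$, leaving the other bandwidths unchanged. Then $Q(\mathbf h')/n\le c\lambda^{-q}b^2$. With $\lambda=1$, (A.13) and (A.14) give $Q(\mathbf h)/n=O_p(b^2)$. Hence $b/h_s=O_p(1)$.

If the active candidates share their nonparametric covariates, their $A_u$ and $\Gamma_u$ vanish. Then (A.13) gives $Q(\mathbf h)/n\le c\lambda^{-q}b^2+o_p(b^2)$ for every $\lambda$. Hence $b/h_s\to0$ in probability. ∎

### A.6 Proof of Corollary 1

Apply (A.12) to candidate $s$ alone. Its approximation error is orthogonal to its model, so the constant $C_s$ and the process $\Gamma_s$ of this one-model problem vanish. Up to a term free of $h$, its criterion is
$$E(m_{s,h}-m_s)^2+\frac{B_{ss}\int K^2}{nh^q}+\tilde O_p(\alpha^3).$$
The first term lies in $[0,ch^3]$, and $B_{ss}>0$. At $h=b^{1-1/(4q)}\in\mathcal H$, the first two terms are $O(\alpha^3)$. The minimizer therefore satisfies $1/(nh_s^q)=\tilde O_p(\alpha^3)$, that is, $b^{1-1/(4q)}/h_s=\tilde O_p(1)$. Theorem 3(a), applied to the full list, gives the bound.

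GCV equals $\hat\gamma_s^{\mathrm T}\mathbf M^I_{ss}\hat\gamma_s/(1-\mathrm{tr}\,\mathbf P/n)^2$. Here $\mathbf P=\mathbf K+\tilde{\mathbf P}(\mathbf I-\mathbf K)$, where $\mathbf K$ is the smoother matrix and $\tilde{\mathbf P}$ is a projection of fixed rank.

When $\delta\le1/2$, the row and column sums of $\mathbf K$ are bounded, so $\mathrm{tr}\,\mathbf P=\mathrm{tr}\,\mathbf K+O(1)$. By (A.9), $\mathrm{tr}\,\mathbf P/n=K(0)/(nh^q)+\tilde O_p(\alpha^3)$. By (A.7), GCV differs from the one-model criterion (1) by
$$\frac{2K(0)(Ee_s^2-B_{ss})}{nh^q}+\tilde O_p(\alpha^3).$$
If $B_{ss}=Ee_s^2$, the preceding argument applies. ∎

### A.7 Proof of Theorem 4

For $t\in\mathcal H/b$, put
$$G_n(t)=b^{-2}\Gamma_s(tb),\qquad \Lambda_n(t)=2A_st^2+D_st^{-q}-2G_n(t).$$
By (C.6), the part of $\Psi_n$ that depends on $h_s=tb$ is $w_s^*b^2\Lambda_n(t)$. Thus (A.13) gives, uniformly in $t'\in\mathcal H/b$,
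$$b^{-2}\mathrm{Reg}_n(\mathbf h)\ge w_s^*\{\Lambda_n(t)-\Lambda_n(t')\}-o(1)(t^2+t'^2)-o_p(1). \tag{A.15}$$

We first show that $G_n$ converges weakly to $G$ on compact subsets of $(0,\infty)$. Only $q=1$ needs proof. The two boundary layers are disjoint, and a change of variables gives
$$\mathrm{Cov}\{G_n(t),G_n(t')\}\to\varsigma_s^2\int_0^\infty\omega(x/t)\,\omega(x/t')\,dx .$$
The fourth moments of the summands total $O(n^{-2/3})$, so Lyapunov's theorem gives finite-dimensional convergence. Since $\omega$ is Lipschitz with compact support, $E\{G_n(t)-G_n(t')\}^2\le c(t-t')^2$ on compact sets. This gives tightness and a continuous version of $G$.

(a) By scaling, the summation used for (A.14) shows that $\sup_t|G(t)|/(1+t)<\infty$ almost surely. Hence $\Lambda$ tends to infinity at both ends of $(0,\infty)$ and attains its minimum. If $\varsigma_s=0$, differentiation gives the stated unique minimizer.

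If $\varsigma_s>0$, we use Lemma 2.6 of Kim & Pollard (1990): a continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, almost surely attains its supremum at no more than one point. It applies to $-\Lambda$, because the functions $\omega(\cdot/t)$ have distinct $L^2$ norms.

Let $t_n$ minimize $\Lambda_n$. By (A.14), $t_n$ and $1/t_n$ are tight. For efficient $\mathbf h$, (A.15) with $t'=1$ shows that $h_s/b$ and its reciprocal are tight. Taking $t'=t_n$ then gives
$$\Lambda_n(h_s/b)\le\min\Lambda_n+o_p(1).$$
Under weak convergence on compact sets, tight approximate minimizers converge in distribution to the unique minimizer of a continuous limit (van der Vaart & Wellner, 1996, Theorem 3.2.2). Apply this to $(t,t')\mapsto\Lambda_n(t)+\Lambda_n(t')$. We obtain $(h_s/b,t_n)\xrightarrow{d}(t^*,t^*)$, so $h_s/(bt_n)\to1$ in probability. The same holds for $h_s^\circ$, which proves (a).

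(b) The map $t\mapsto\omega(\cdot/t)$ is differentiable in $L^2$, with derivative $-xt^{-2}\omega'(x/t)$. This is nonzero because $\omega(0)\ne\omega(2)$. At a fixed $t_0$, the left and right difference quotients of $\Lambda$ therefore converge in probability to the same nondegenerate normal variable. On the event $\{t^*=t_0\}$ this variable must vanish almost surely. Hence $\Pr(t^*=t_0)=0$.

Every subsequence has a further subsequence along which $a_n/b\to t_0\in[0,\infty]$. If $t_0$ is $0$ or $\infty$, (A.15) with $t'=1$ gives $b^{-2}\mathrm{Reg}_n(\bar{\mathbf h})\to\infty$ in probability. Otherwise take $t'=t_n$. The right side of (A.15) then converges in distribution to $w_s^*\{\Lambda(t_0)-\Lambda(t^*)\}$, which is almost surely positive.

This proves the regret bound. The last assertion follows from Theorem 1 on taking $c_n=1/\log n$. ∎

### A.8 Proof of Corollary 2

Let $h=tb$, with $t$ in a compact subset of $(0,\infty)$. Then $(nh^q)^{1/2}$ has order $1/b$. Use the representation $\hat\tau-\tau_h=\bar a/(1+\bar d)$ at the interior point $z$.

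The bias is $O(b^2)$, the error in $\hat\gamma_s$ is $\tilde O_p(b^{3/2})$, and $\bar d=o_p(1)$. Split $\gamma_s^{\mathrm T}\{T_{si}-\tau_{s,h}(z)\}$ into $e_{si}$ and $g_s(Z_{si})-\gamma_s^{\mathrm T}\tau_{s,h}(z)$. The second part gives centered summands with envelope $h\chi_h(Z_{si}-z)$. By the argument of Lemma 1, their average is $\tilde O_p(b^2)$. Therefore, uniformly in $t$,
$$(nh^q)^{1/2}\{\hat g_s(z)-g_s(z)\}=\{1+o_p(1)\}J_n(t)+o_p(1),$$
where
$$J_n(t)=\frac{\sum_iK\{(Z_{si}-z)/h\}\,e_{si}}{f_s(z)\,(nh^q)^{1/2}} .$$

Lyapunov's theorem and the increment bound used for $G_n$ show that $(J_n,G_n)$ converges on compact sets to a jointly Gaussian pair $(J,G)$. The summands of $J_n$ and $G_n$ are centered and have disjoint supports for large $n$. Hence $J$ is independent of $G$, and so of $t^*$.

Since $\hat h_s/b-t_n\to0$ in probability, we have $J_n(\hat h_s/b)\xrightarrow{d}J(t^*)$. For every fixed $t$, $J(t)$ is centered normal with variance $v_s(z)\int K^2/f_s(z)$. By independence, $J(t^*)$ has the same law. ∎
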